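# A quasi-Newton method applied to M-matrix equations with a diagonal Lipschitz term: the optimal superlinear rate for almost every constant load

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the equation $Ax+g(x)=\mu e$ in $\mathbb R^n$, where $A$ is a nonsingular M-matrix, $e=(1,\dots,1)^t$, and $g$ is diagonal, bounded and Lipschitz. Neither semismoothness nor monotonicity of $g$ is assumed, and its Lipschitz constant may be large. For almost every $\mu\in[0,1]$, monotone iteration followed by a componentwise secant iteration reduces the residual to $\epsilon$ with at most $(2+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)$ evaluations of $g$. No method based on values of $g$ attains a constant below 2 for all such $g$. For five-point discretizations of a fixed semilinear Dirichlet problem with cell-averaged nonlinearity, the upper bound is uniform in the mesh size, if a set of $\mu$ of prescribed small measure is excluded on each mesh.

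*Keywords:* Quasi-Newton method, nondifferentiable equations, superlinear convergence, mesh independence, PCG method.

## 1. Introduction

Chen and Yamamoto [4] solved finite-difference equations with a nondifferentiable term by combining the iteration

$$(A+D_k)(x_{k+1}-x_k)=-F(x_k),\quad k\ge0, \tag{1.1}$$

with the preconditioned conjugate gradient (PCG) method. When all components of the iterate change, their $D_k$ is the diagonal matrix of componentwise difference quotients of the nonlinear term. They analysed the inner iteration and observed three or four outer steps on every mesh. The total cost also depends on a question which they left unanswered: how fast can the outer iteration converge if the nonlinear term is only known to be Lipschitz?

We take up this question for the system

$$F(x)=F_\mu(x)=Ax+g(x)-\mu e=0,\qquad g(x)=(g_1(x_1),\dots,g_n(x_n))^t, \tag{1.2}$$

where $A$ is a nonsingular M-matrix and the $g_i$ are bounded Lipschitz functions. The main example is the discretization of

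$$-(pu_x)_x-(qu_y)_y=\psi(x,y,u)+\mu\ \text{ in }\Omega=(0,1)^2,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.3}$$

An arbitrary bounded source may be included in $\psi$, and there may be many solutions. Only the scalar $\mu$ will be required to be generic, in the spirit of smoothed analysis [19]. Some such requirement is necessary, since even scalar contractions need order $\log(1/\epsilon)$ evaluations in the worst case [18].

Pointwise updates for smooth elliptic problems were studied in [10]. For nonsmooth equations, the standard proofs of superlinear convergence assume semismoothness [14,15] or strong differentiability at the solution [7], together with a nonsingularity condition. The mesh-independence theory of [6] also rests on semismoothness. Newton's method can fail for a general Lipschitz function [11]. Explicit rates of the form $(C/\sqrt k)^k$ are known for classical quasi-Newton methods under Lipschitz-type conditions on the Jacobian [8,16], and a hybrid secant method is optimal on average for smooth scalar equations [13].

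We show that essentially the rate $(C/\sqrt k)^k$ survives with no condition on the derivative except boundedness, and that it is then the best possible. Let $0<\delta<1$. For all $\mu\in[0,1]$ outside a set of measure at most $\delta$, we prove the following.

(1) The classical monotone iteration [17] converges linearly to the least solution (Theorem 1).

(2) After $j_0$ or more monotone steps, a safeguarded form of (1.1) satisfies

$$\|F(x_k)\|\le\Big(\frac{K\log(k+2)}{\sqrt k}\Big)^k\|F(x_0)\|,\quad k\ge1 \tag{1.4}$$

(Theorem 5).

The constant $K$, and the constants in (1), are polynomial in $1/\delta$ and in a bound $L$ for the data, defined in Section 2. They do not otherwise depend on $n$. For comparison, fixed points of general isotone maps admit no polynomial worst-case bound [3]. The number $j_0$ also depends on a mean modulus of differentiability of $g$. We can take $j_0=0$ under a one-sided form of the eigenvalue condition of [4, Theorem 3].

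It follows that, for almost every $\mu$, a residual $\epsilon$ is reached with at most

$$(2+o(1))\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)} \tag{1.5}$$

evaluations of $g$. In Section 4 we prove that no method can lower the constant 2 on this class. In Section 5 we verify that the bounds for (1.3), with $\psi$ averaged over cells, do not depend on the mesh size.

As in the Dennis–Moré theory [5], each residual ratio is bounded by the change in the quasi-Newton matrix. We observe that the entries of $D_k$ are averages of the bounded functions $g_i'$ over intervals shrinking to the solution. At a typical point such averages behave like a bounded martingale, so that their increments are almost square summable. The M-matrix property lets the single parameter $\mu$ make the components of the solution typical.

## 2. Construction of the iteration

We use the norms $\|x\|_p=(n^{-1}\sum_i|x_i|^p)^{1/p}$ and $\|x\|_\infty=\max_i|x_i|$, and write $\|x\|=\|x\|_2$. For a matrix $B$, put

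$$\|B\|_*=\max_{y\ne0}\|By\|_\infty/\|y\|.$$

Inequalities and absolute values are componentwise. We use two standard facts [2]. A matrix $B$ with nonpositive off-diagonal entries is a nonsingular M-matrix if $Bw>0$ for some $w\ge0$. In that case $0\le(B+D)^{-1}\le B^{-1}$ for every diagonal $D\ge0$.

The difference quotient of $g_i$ between the endpoints of an interval $I$ is denoted by $g_i[I]$. Put $v=A^{-1}e>0$. We fix $L\ge2$ such that

**(A1)** $\|A^{-1}\|_*\le L$ and $n^{-1}\sum_i\log^+(1/v_i)\le L$;

**(A2)** $|g_i(t)|\le L$ and $|g_i(s)-g_i(t)|\le L|s-t|$ for all $i,s,t$.

Every system (1.2) has such an $L$, and (A1) gives $v\le Le$. The following condition is assumed only where this is stated.

**(A3)** For some $\alpha\in[0,L]$, all difference quotients satisfy $g_i[I]\ge-\alpha$, and $A-\alpha I$ is a nonsingular M-matrix with $\|(A-\alpha I)^{-1}\|_*\le L$.

The letter $K$ denotes positive numbers, possibly different at each occurrence, which depend only on $L$ and $\delta$ and are bounded by fixed polynomials in $L$ and $1/\delta$. Arithmetic is exact.

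The monotone iteration is

$$y_0=(\mu-L)v,\qquad y_{j+1}=Ty_j,\qquad Tx=x-(A+LI)^{-1}F(x).$$

The map $Tx=(A+LI)^{-1}(Lx-g(x)+\mu e)$ is isotone. Since $F(Tx)=g(Tx)-g(x)-L(Tx-x)$, we have

$$|F(Tx)|\le2L|Tx-x|. \tag{2.1}$$

Let $\mu$ be any real number. Then $F(y_0)\le0$. Every $z$ with $F(z)\ge0$, for instance $z=(\mu+L)v$, satisfies $z\ge y_0$ and $Tz\le z$. Hence $y_j$ increases to a solution $x^*=x^*(\mu)$, which is the least vector with $F_\mu\ge0$. Moreover $|x^*-\mu v|\le Lv$, and by (2.1)

$$0\le x^*-y_j\le2L^2e,\qquad\|F(y_j)\|\le4L^3. \tag{2.2}$$

If $\nu<\mu$, then $w=x^*(\mu)-x^*(\nu)\ge0$ by minimality, and so $(A+LI)w\ge(\mu-\nu)e$. Since $(A+LI)v\le(1+L^2)e$, we obtain $w\ge(\mu-\nu)v/(1+L^2)$. Thus $\mu\mapsto x_i^*(\mu)$ maps $[0,1]$ into

$$R_i=[-Lv_i,(L+1)v_i]\subset[-2L^2,2L^2],$$

and its inverse has Lipschitz constant at most $(1+L^2)/v_i$. Consequently every Borel function $W\ge0$ satisfies

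$$\int_0^1W(x_i^*(\mu))\,d\mu\le\frac{1+L^2}{v_i}\int_{R_i}W(t)\,dt. \tag{2.3}$$

The next theorem exploits monotone dependence on a parameter, in the manner of Struwe's monotonicity trick [20]. Put

$$M_0=46L^6/\delta,\qquad M=2L(1+LM_0).$$

**Theorem 1.** *Assume* (A1) *and* (A2). *For all $\mu\in[0,1]$ outside a set of measure at most $\delta/3$, the following hold.*

(i) $\|y_j-x^*\|_\infty+\|F(y_j)\|\le K\exp(-j/K)$ *for all $j\ge0$.*

(ii) *The derivatives $d_i^*=g_i'(x_i^*)$ exist, $B^*=A+\operatorname{diag}(d^*)$ is a nonsingular M-matrix, and*

$$\|(A+\operatorname{diag}(d))^{-1}\|_*\le M\quad\text{whenever }\|d-d^*\|\le1/M. \tag{2.4}$$

**Proof.** The function $\bar x(\mu)=n^{-1}\sum_ix_i^*(\mu)$ is increasing, and $\bar x(1)-\bar x(-1)\le3L^2$. Put $\lambda=45L^2/\delta$. Exclude those $\mu$ for which $\bar x(\mu)-\bar x(\nu)>\lambda(\mu-\nu)$ for some $\nu\in[-1,\mu)$. Disjoint intervals $[\nu,\mu]$ of this kind have total length at most $3L^2/\lambda$. By the Vitali covering lemma, the excluded points lie in a set of measure at most $15L^2/\lambda=\delta/3$. By (2.3), after removal of a further null set, every $g_i$ is differentiable at $x_i^*(\mu)$.

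For a remaining $\mu$ and any $\nu<\mu$, the vector $w=x^*(\mu)-x^*(\nu)$ satisfies $\|w\|_1\le\lambda(\mu-\nu)$. For $\nu<-1$ this follows from $w\le(\mu-\nu+2L)v$. Using $\|w\|^2\le\|w\|_1\|w\|_\infty$, we find

$$\|w\|_\infty\le L\|Aw\|\le L(\mu-\nu)+L^2\|w\|\le L(\mu-\nu)+\tfrac12\|w\|_\infty+\tfrac12L^4\|w\|_1 .$$

Therefore

$$\|x^*(\mu)-x^*(\nu)\|_\infty\le M_0(\mu-\nu),\quad\nu\le\mu. \tag{2.5}$$

To prove (i), put $w_j=y_{j+1}-y_j\ge0$ and $r=\|F(y_{j+2})\|_\infty$. From (2.1) and $\|(A+LI)^{-1}\|_*\le L$ we get

$$r\le2L\|w_{j+1}\|_\infty\le4L^3\|w_j\|.$$

Since $F_{\mu-r}(y_{j+2})\ge0$, we have $x^*(\mu-r)\le y_{j+2}\le x^*(\mu)$. Hence (2.5) gives

$$\|x^*-y_{j+2}\|_\infty\le c\|w_j\|\le c\|x^*-y_j\|,\qquad c=4L^3M_0. \tag{2.6}$$

Now $x^*-y_j\ge w_j+(x^*-y_{j+2})$, and both terms on the right are nonnegative. Thus

$$\|x^*-y_j\|^2\ge\|w_j\|^2+\|x^*-y_{j+2}\|^2\ge(1+c^{-2})\|x^*-y_{j+2}\|^2.$$

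Together with (2.1), (2.2) and (2.6), this proves (i).

By (2.5), the vectors $(x^*(\mu)-x^*(\nu))/(\mu-\nu)$ have a limit point $w$ as $\nu\uparrow\mu$. It satisfies $0\le w\le M_0e$ and $B^*w=e$. So $B^*$ is a nonsingular M-matrix whose inverse has row sums at most $M_0$. The identity

$$(B^*)^{-1}=A^{-1}-(B^*)^{-1}\operatorname{diag}(d^*)A^{-1}$$

gives $\|(B^*)^{-1}\|_*\le M/2$. If $(A+\operatorname{diag}(d))z=y$, then

$$\|z\|_\infty\le\tfrac12M\big(\|y\|+\|d-d^*\|\,\|z\|_\infty\big),$$

which yields (2.4). □

We now define the quasi-Newton iteration. Choose $j\ge0$ and put $x_0=y_j$. Put

$$d_{0,i}=g_i[I],\qquad I=\big[x_{0,i},\ x_{0,i}+\|F(x_0)\|/(4L)\big].$$

For $k\ge0$, let $B_k=A+\operatorname{diag}(d_k)$ and $\eta_k=1/(8\sqrt{k+1})$, and perform three steps.

(1) Find any $s_k$ with $\|B_ks_k+F(x_k)\|\le\eta_k\|F(x_k)\|$, and put $z_k=x_k+s_k$.

(2) Put

$$d_{k+1,i}=\begin{cases}\dfrac{g_i(z_{k,i})-g_i(x_{k,i})}{s_{k,i}},&\text{if }|s_{k,i}|\ge\|F(z_k)\|/(4L),\\[2mm] d_{k,i},&\text{otherwise.}\end{cases}$$

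(3) If $\|F(z_k)\|\le\frac12\|F(x_k)\|$, put $x_{k+1}=z_k$. Otherwise *reject* $z_k$, and let $x_{k+1}$ be the first of $Tx_k,T^2x_k,\dots$ whose residual norm is at most $\frac12\|F(x_k)\|$.

The process stops if a residual vanishes, and the statements below then apply up to that point. The main change from the update of [4] is the threshold in step (2), which discards difference quotients over very short intervals. By construction,

$$\|F(x_{k+1})\|\le\min\{\|F(z_k)\|,\tfrac12\|F(x_k)\|\}. \tag{2.7}$$

**Lemma 2.** *If* (A2) *holds and $\|B_k^{-1}\|_*\le M$, then $\|s_k\|_\infty\le2M\|F(x_k)\|$ and*

$$\|F(z_k)\|\le q_k\|F(x_k)\|,\qquad q_k=2\eta_k+4M\|d_{k+1}-d_k\|. \tag{2.8}$$

**Proof.** The first bound follows from $\|B_ks_k\|\le2\|F(x_k)\|$. Write

$$F(z_k)=\big(B_ks_k+F(x_k)\big)+\big(g(z_k)-g(x_k)-\operatorname{diag}(d_k)s_k\big).$$

At an updated index $i$, the second term equals $(d_{k+1,i}-d_{k,i})s_{k,i}$. At any other index its modulus is at most $2L|s_{k,i}|\le\frac12\|F(z_k)\|$. Hence

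$$\|F(z_k)\|\le\eta_k\|F(x_k)\|+\|d_{k+1}-d_k\|\,\|s_k\|_\infty+\tfrac12\|F(z_k)\|,$$

and (2.8) follows. □

## 3. Estimates of the rate of convergence and number of operations

The intervals in step (2) depend on $\mu$ in a complicated way. We therefore need an estimate which holds for all admissible sequences of intervals at once. The next lemma is a version of the variational inequalities of Lépingle [12] and of Jones, Kaufman, Rosenblatt and Wierdl [9]. Its proof follows their method of stopping times and comparison with a dyadic martingale.

**Lemma 3.** *Let $\gamma:\mathbb R\to\mathbb R$ have Lipschitz constant at most $L$, let $R$ be a bounded interval, and let $a\ge1$. There is a Borel function $W:R\to[0,\infty]$ with $\int_RW\le Ca^5|R|$, where $C$ is absolute, which has the following property. If $t\in R$ and the intervals $I_0,\dots,I_N$ satisfy*

$$0<|I_k|\le|R|,\qquad\operatorname{dist}(t,I_k)\le a|I_k|,\qquad|I_k|\le a2^{l-k}|I_l|\quad(l<k), \tag{3.1}$$

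*then*

$$\sum_{k=1}^N\big|\gamma[I_k]-\gamma[I_{k-1}]\big|^2\le L^2W(t)\log^2(N+2).$$

**Proof.** By scaling, assume $L=1$ and $R=[0,1]$. Put $W(1)=\infty$ and let $t<1$, $N\ge1$. Let $f=\gamma'$ on $[-a-1,a+2]$ and $f=0$ elsewhere. Then $\gamma[I_k]$ is the mean $\langle f\rangle_{I_k}$. In this proof $\|\cdot\|$ is the norm of $L^2(\mathbb R)$, so that $\|f\|^2\le5a$.

Let $E_jf(t)$ be the mean of $f$ over the dyadic interval of length $2^{-j}$ containing $t$. Put $b=4a^2$ and

$$S_jf(t)=\sup\big\{|\langle f\rangle_I-E_jf(t)|:\ I\subset[t-b2^{-j},t+b2^{-j}],\ |I|\ge2^{-j}\big\}.$$

We first show that

$$\sum_j\|S_jf\|^2\le(18b)^2\|f\|^2. \tag{3.2}$$

Use the orthogonal expansion $f=\sum_{l\in\mathbb Z}f_l$, where $f_l=E_lf-E_{l-1}f$.

If $l>j$, then $E_jf_l=0$. Only the two dyadic intervals of length $2^{1-l}$ containing the endpoints of $I$ contribute to $\int_If_l$. The Cauchy–Schwarz inequality gives

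$$S_jf_l(t)^2\le2^{2j+2-l}\int_{|s|\le b2^{-j}}f_l(t+s)^2\,ds,$$

so that $\|S_jf_l\|^2\le8b\,2^{j-l}\|f_l\|^2$.

If $l\le j$, then $E_jf_l=f_l$ and

$$S_jf_l(t)^2\le2^j\int_{|s|\le b2^{-j}}|f_l(t+s)-f_l(t)|^2\,ds.$$

Since $f_l$ is constant on dyadic intervals of length $2^{-l}$, we have $\|f_l(\cdot+s)-f_l\|^2\le4\cdot2^l|s|\,\|f_l\|^2$. Hence $\|S_jf_l\|^2\le4b^22^{l-j}\|f_l\|^2$.

It follows that $\|S_jf\|\le3b\sum_l2^{-|j-l|/2}\|f_l\|$. Since $\sum_l2^{-|l|/2}<6$, Young's inequality proves (3.2).

Next put $\ell_k=\min_{l\le k}2^{l-k}|I_l|$ and $j_k=\lceil\log_2(1/\ell_k)\rceil$. By (3.1), $\ell_k\le|I_k|\le a\ell_k$, and also $\ell_{k+1}\le\ell_k/2$. Thus $0\le j_0<j_1<\dots<j_N$, and $I_k$ is admissible in the definition of $S_{j_k}f(t)$. With $\Delta_k=|E_{j_k}f(t)-E_{j_{k-1}}f(t)|$, we obtain

$$\sum_{k=1}^N\big|\gamma[I_k]-\gamma[I_{k-1}]\big|^2\le6\sum_jS_jf(t)^2+3\sum_{k=1}^N\Delta_k^2. \tag{3.3}$$

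For $\lambda>0$, let $\tau_0=0$, and let $\tau_{p+1}$ be the first $j>\tau_p$ with $|E_jf-E_{\tau_p}f|>\lambda/2$. Let $N_\lambda(t)$ be the number of finite $\tau_p(t)$ with $p\ge1$. The increments of the martingale $(E_jf)_{j\ge0}$ between these stopping times are orthogonal on $[0,1)$. Hence

$$\tfrac14\lambda^2\int_0^1N_\lambda\le\int_0^1f^2\le1.$$

If $\Delta_k>\lambda$, then $(j_{k-1},j_k]$ contains a stopping time. So at most $N_\lambda(t)$ of the $\Delta_k$ exceed $\lambda$.

The function $V=\sum_{p\ge0}(p+1)^{-2}4^{1-p}N_{2^{-p}}$ has integral at most 32 over $[0,1)$. Put $P=\lceil\frac12\log_2N\rceil$ and group the numbers $\Delta_k\le2$ by dyadic size. This gives

$$\sum_k\Delta_k^2\le N4^{-P}+\sum_{p=0}^P4^{1-p}N_{2^{-p}}(t)\le1+(P+1)^2V(t).$$

By (3.2) and (3.3), an absolute multiple of $1+V+\sum_j(S_jf)^2$ serves as $W$. □

To describe the length of the monotone phase, define for almost every $t$

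$$\sigma_i(t,r)=\sup_{0<|s|\le r}\Big|\frac{g_i(t+s)-g_i(t)}s-g_i'(t)\Big|,\qquad\omega(r)=\frac1n\sum_i\int_{-2L^2}^{2L^2}\sigma_i(t,r)^2\,dt.$$

Lipschitz functions are differentiable almost everywhere, and $\sigma_i\le2L$. Hence $\omega(r)\to0$ as $r\to0$, with no further assumption. Fix any majorant $\bar\omega\ge\omega$ which tends to zero with $r$.

Put $a=16LM$. If $I\subset[t-r,t+r]$ and $\operatorname{dist}(t,I)\le a|I|$, then the distances from $t$ to the endpoints of $I$ sum to at most $(2a+1)|I|$. Therefore

$$|g_i[I]-g_i'(t)|\le(2a+1)\sigma_i(t,r). \tag{3.4}$$

**Lemma 4.** *Assume* (A1) *and* (A2). *There is $j_0=j_0(L,\delta,\bar\omega)$ such that, for $\mu\in[0,1]$ outside a set of measure at most $2\delta/3$, the conclusions of Theorem 1 hold and the following is true for every $j\ge j_0$. The iteration is well defined, each rejection needs at most $K$ applications of $T$, and*

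$$\|B_k^{-1}\|_*\le M,\qquad\|x-x^*\|_\infty\le M\|F(x)\|\quad\text{for }x=x_k,z_k,\quad k\ge0. \tag{3.5}$$

*Under* (A3) *we may take $j_0=0$.*

**Proof.** Exclude the exceptional set of Theorem 1. Suppose first that (A3) holds. Then $\|(A+D)^{-1}\|_*\le L$ for every diagonal $D\ge-\alpha I$. Each $B_k$ has this form, and $F(x)=(A+D)(x-x^*)$ for some such $D$. This proves (3.5).

Put $Q=(L+\alpha)(A+LI)^{-1}$ and $w=(A-\alpha I)^{-1}e\le Le$. Then $|Tx-x^*|\le Q|x-x^*|$ and $Qe\le2Lw$. Also $(A+LI)w\ge(L+\alpha+1/L)w$, so that $Qw\le\rho w$ with $\rho=(1+1/(2L^2))^{-1}$. Thus

$$\|T^px-x^*\|_\infty\le2L^3\rho^{p-1}\|F(x)\|,\quad p\ge1.$$

By (2.1), at most $K$ applications of $T$ halve the residual.

We turn to the general case. Let $\sigma$ be the vector with components $\sigma_i(x_i^*,r)$. For $0<\tau<1$, (A1) shows that the fraction of indices with $v_i<\tau$ is at most $L/\log(1/\tau)$. Applying (2.3) to the other indices, we find

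$$\int_0^1\|\sigma\|^2\,d\mu\le\frac{4L^3}{\log(1/\tau)}+\frac{1+L^2}\tau\,\bar\omega(r).$$

Choose first $\tau$ and then $r$, depending only on $L,\delta,\bar\omega$, so small that Markov's inequality gives

$$(2a+1)\|\sigma\|\le1/(32M) \tag{3.6}$$

outside a set of measure at most $\delta/3$. Exclude this set as well.

If $\|x-x^*\|_\infty\le r$, then $F(x)=(A+\operatorname{diag}(d))(x-x^*)$ with $|d-d^*|\le\sigma$. By (2.4), the second inequality of (3.5) holds at every such $x$. By Theorem 1(i), we can choose $j_0$ so that $\|x_0-x^*\|_\infty\le r$ and $3M\|F(x_0)\|\le r$ for $j\ge j_0$.

We prove by induction that

$$\|x_k-x^*\|_\infty\le r,\qquad\|F(x_k)\|\le\|F(x_0)\|,\qquad|d_k-d^*|\le(2a+1)\sigma. \tag{3.7}$$

The interval $I$ defining $d_{0,i}$ lies within distance $r$ of $x_i^*$, and $\operatorname{dist}(x_i^*,I)\le M\|F(x_0)\|=4LM|I|$. So (3.4) gives (3.7) for $k=0$.

Suppose (3.7) holds for $k$. By (2.4) and (3.6), $\|B_k^{-1}\|_*\le M$. Lemma 2 gives $\|z_k-x^*\|_\infty\le3M\|F(x_k)\|\le r$, and hence (3.5) holds for $k$. At an updated index,

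$$|z_{k,i}-x_i^*|\le M\|F(z_k)\|\le4LM|s_{k,i}|. \tag{3.8}$$

Thus (3.4) gives $|d_{k+1}-d^*|\le(2a+1)\sigma$. By (3.6), $\|d_{k+1}-d_k\|\le1/(16M)$, so that $q_k\le\frac12$. Therefore $z_k$ is accepted, and (3.7) holds for $k+1$. In particular no rejection occurs. □

We can now prove the main result.

**Theorem 5.** *Let $A$ be a nonsingular M-matrix, let $g$ be diagonal, and assume* (A1) *and* (A2). *Let $0<\delta<1$. There is a set $G\subset[0,1]$ of measure at least $1-\delta$ such that the following hold for $\mu\in G$ and $j\ge j_0(L,\delta,\bar\omega)$.*

(i) *For all $k\ge1$,*

$$\frac1M\|x_k-x^*\|_\infty\le\|F(x_k)\|\le\Big(\frac{K\log(k+2)}{\sqrt k}\Big)^k\|F(x_0)\|.$$

(ii) *The computation of $x_k$ takes at most $j+k+K\log^2(k+2)$ evaluations of $g$.*

(iii) *Unless the process terminates, $\|F(x_{k+1})\|/\|F(x_k)\|\to0$.*

*If* (A3) *also holds, then we may take $j_0=0$, so that the bounds depend on the system only through $L$.*

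**Proof.** Let $W_i$ be the function given by Lemma 3 for $g_i$, $R_i$ and $a$. By (2.3),

$$\int_0^1\frac1n\sum_iW_i(x_i^*(\mu))\,d\mu\le(1+L^2)(2L+1)Ca^5.$$

Hence $n^{-1}\sum_iW_i(x_i^*)\le K$ outside a set of measure at most $\delta/3$. We obtain $G$ by removing this set and the exceptional set of Lemma 4.

Fix $\mu\in G$ and $i$. Whenever $d_{l,i}$ is newly computed, including for $l=0$, let $I_l$ be the interval used. By step (2) and (2.7), $|I_l|\ge\|F(x_l)\|/(4L)$. By Lemma 2, $|I_l|\le2M\|F(x_{l-1})\|$ for $l\ge1$. Since each step at least halves the residual,

$$|I_{l'}|\le2M\,2^{l+1-l'}\|F(x_l)\|\le a2^{l-l'}|I_l|,\quad l<l'.$$

This inequality remains true when the intervals are renumbered consecutively. As in (3.8), the bounds (3.5) give $\operatorname{dist}(x_i^*,I_l)\le a|I_l|$. Finally (2.2) gives $|I_l|\le16ML^32^{-l}$. So $|I_l|\le|R_i|$ for

$$l\ge l_i=\big\lceil\log_2^+(16ML^3/v_i)\big\rceil.$$

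Lemma 3 applies to the intervals with $l\ge l_i$. At most $l_i$ changes of the $i$th slope involve an earlier interval, and each has modulus at most $2L$. Therefore

$$\sum_{l<k}|d_{l+1,i}-d_{l,i}|^2\le4L^2l_i+L^2W_i(x_i^*)\log^2(k+2).$$

By (A1), the mean of the $l_i$ is at most $K$. Averaging over $i$ and using $\sum_{l<k}\eta_l^2\le\log(k+2)$, we obtain

$$\sum_{l<k}q_l^2\le K\log^2(k+2). \tag{3.9}$$

By (2.7), (2.8) and the inequality of arithmetic and geometric means,

$$\frac{\|F(x_k)\|}{\|F(x_0)\|}\le\prod_{l<k}q_l\le\Big(\frac1k\sum_{l<k}q_l^2\Big)^{k/2}.$$

With (3.9) and (3.5), this proves (i).

The start takes $j+2$ evaluations, and each $z_l$ takes one. A rejected step has $q_l>\frac12$. By (3.9) there are at most $K\log^2(k+2)$ rejections, each costing at most $K$ evaluations. This proves (ii).

For each $i$, the sequence $d_{l,i}$ either is eventually constant or tends to $g_i'(x_i^*)$ by (3.4). Hence $q_l\to0$, which proves (iii). □

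The numbers $\delta$ and $j_0$ need not be known in order to obtain (1.5).

**Corollary 6.** *Assume* (A1) *and* (A2). *Given $\epsilon\in(0,1)$, take $j=\lceil\sqrt{\log(1/\epsilon)}\,\rceil$. For almost every $\mu\in[0,1]$, as $\epsilon\to0$, the method reaches $\|F(x_k)\|\le\epsilon$ with at most the number* (1.5) *of evaluations. On $G$, the term $o(1)$ depends only on $\epsilon,L,\delta,\bar\omega$, and under* (A3) *only on $\epsilon,L,\delta$.*

**Proof.** Put $S=\log(1/\epsilon)$ and $k=\lceil(2+\beta)S/\log S\rceil$, where $\beta>0$ is fixed. For large $S$ we have $j\ge j_0$ and

$$k\big(\tfrac12\log k-\log\log(k+2)-\log K\big)=\big(1+\tfrac12\beta+o(1)\big)S\ge S+\log(4L^3).$$

By (2.2) and Theorem 5, $\|F(x_k)\|\le\epsilon$ after $k+o(k)$ evaluations. Since $\beta$ and $\delta$ are arbitrary, the assertions follow. □

We also count the inner iterations.

**Corollary 7.** *In Corollary 6, let $A$ be symmetric and $\mu\in G$. Perform step* (1) *by the PCG method, started at zero, with a fixed symmetric positive definite preconditioner $H$. Put*

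$$\bar\kappa=(1+LM)(1+L^2)\,\kappa(H^{-1}A).$$

*For a fixed system and $\epsilon\to0$, the total number of PCG steps is at most*

$$\big(\tfrac12+o(1)\big)\sqrt{\bar\kappa}\,\log(1/\epsilon).$$

*In addition, $O(\sqrt{\log(1/\epsilon)})$ systems with the fixed matrix $A+LI$ are solved.*

**Proof.** Under (A3), $B_k$ is a symmetric nonsingular M-matrix and so is positive definite. In the general case, (2.4), (3.6) and (3.7) show that all matrices on the segment from $B^*$ to $B_k$ are nonsingular. Hence $B_k$ is again positive definite.

In the order of quadratic forms, $B_k\succeq I/M$ and $A\succeq I/L$. Since $|d_k|\le Le$,

$$(1+LM)^{-1}A\preceq B_k\preceq(1+L^2)A.$$

Thus $\kappa(H^{-1}B_k)\le\bar\kappa$, and $\kappa(B_k)$ is bounded in $k$. By the standard estimate [1], $l$ PCG steps give a relative residual of at most $2\kappa(B_k)^{1/2}\exp(-2l/\sqrt{\bar\kappa})$. Step (1) therefore needs at most $\frac14\sqrt{\bar\kappa}\log(k+1)+O(1)$ PCG steps. Summation over the outer steps counted in Corollary 6 proves the first assertion. The second follows from the choice of $j$ and the count of rejections. □

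To leading order, the number of PCG steps is thus the classical bound for a single linear system with condition number $\bar\kappa$.

## 4. A lower bound for all methods

By a *method* we mean a measurable rule which knows $A,L,\mu,\epsilon$, evaluates $g$ at successively chosen vectors, and returns a vector $x$. Its other computations are unrestricted. Let $N(\epsilon)$ be its number of evaluations, with $N(\epsilon)=\infty$ unless it returns an $x$ with $\|F(x)\|\le\epsilon$.

**Theorem 8.** *Let $A$ be any nonsingular M-matrix and let $\beta>0$. For every method there is a diagonal $g$, whose components have modulus and Lipschitz constant at most $\beta$, such that for almost every $\mu\in[0,1]$*

$$N(\epsilon)\ge(2-o(1))\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)},\qquad\epsilon=2^{-p},\quad p\in\mathbb N,\quad p\to\infty.$$

*For a randomized method the same holds with probability one.*

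**Proof.** We construct $g$ at random. For $k\ge1$, put

$$c_k=\frac1{4\sqrt k\log(k+2)},\qquad b_k=2\big\lceil\sqrt k\log^2(k+2)\big\rceil,\qquad r_1=1,\quad r_{k+1}=\frac{r_k}{b_k}.$$

Then

$$c_k\le\tfrac14,\qquad\sum_kc_k^2<\infty,\qquad b_kc_k\to\infty,\qquad\log(1/r_k)\sim\tfrac12k\log k. \tag{4.1}$$

Partition $[0,1)$ into half-open intervals of length $r_k$, called cells of level $k$. Attach to the cells $J$ independent variables $\xi_J$, uniform on $[-1,1]$. Put $X_1=0$. On a cell $J$ of level $k$, define

$$X_{k+1}=X_k+\zeta_k(1-X_k^2),$$

where $\zeta_k=c_k\xi_J$ on the left half of $J$ and $\zeta_k=-c_k\xi_J$ on the right half. Outside $[0,1)$, put $X_k=0$. Since the $b_k$ are even, $X_k$ is constant on cells of level $k$. The identities

$$1\pm X_{k+1}=(1\pm X_k)\big(1\pm\zeta_k(1\mp X_k)\big) \tag{4.2}$$

show that $|X_k|<1$.

Let $0<\theta\le\frac12$ and $\varphi_k(\nu)=\nu+\theta\int_0^\nu X_k$. On a cell $J$ of level $k$,

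$$\varphi_{k+1}(\nu)-\varphi_k(\nu)=\theta c_k\xi_J(1-X_k^2)\operatorname{dist}(\nu,\partial J). \tag{4.3}$$

Hence $\varphi_k$ converges uniformly to a function $\varphi$ with difference quotients in $[1-\theta,1+\theta]$. It equals the identity outside $[0,1]$ and agrees with $\varphi_k$ at the endpoints of cells of level $k$.

Put

$$f(t)=\varphi^{-1}(t/v_1),\qquad g_1(t)=\frac{v_1f(t)-t}{(A^{-1})_{11}},\qquad g_i=0\quad(i>1).$$

For small $\theta$, this $g$ satisfies the required bounds. If $x$ has first component $t$, then evaluating $g(x)$ amounts to querying $f(t)$. Furthermore $(A^{-1}F(x))_1=v_1(f(t)-\mu)$, so that

$$|f(t)-\mu|\le C_A\|F(x)\|, \tag{4.4}$$

where $C_A$ depends only on $A$. We count the returned vector as one more query.

Let $J_k$ be the cell of level $k$ containing $\mu$, and put $\tau_k=\operatorname{dist}(\mu,\partial J_k)/r_k$. Almost every $\mu$ has the following two properties.

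(a) $\tau_k\ge k^{-2}$ for all large $k$.

(b) For each $s>0$, the set of $k$ with $\tau_k<s$ has upper density at most $2s$.

Property (a) follows from the Borel–Cantelli lemma. Property (b) follows from the law of large numbers, since the positions of the cells $J_{k+1}$ within $J_k$ are independent and uniform under Lebesgue measure.

Fix such a $\mu$. At this point, the two series $\sum_k\zeta_k(1\mp X_k)$ are martingales bounded in $L^2$, so they converge almost surely. Their terms are square summable and have modulus at most $\frac12$. By (4.2),

$$\inf_k\big(1-X_k(\mu)^2\big)>0\quad\text{almost surely}. \tag{4.5}$$

Let $\mathcal G_k$ be generated by the random choices of the method and by all the $\xi_J$ except $\xi_{J_k},\xi_{J_{k+1}},\dots$. By (4.3), $\mathcal G_k$ determines $\varphi$ outside the interior of $J_k$. For fixed $\epsilon$, it therefore determines the run of the method up to and including the choice of the first query $t$ with $f(t)\in J_k$.

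Call level $k$ *skipped* if this query exists and also satisfies $f(t)\in J_{k+1}$. This event belongs to $\mathcal G_{k+1}$. It implies

$$|t/v_1-\varphi_{k+1}(\mu)|\le2r_{k+1},$$

because both numbers lie in $\varphi(J_{k+1})$. By (4.3), given $\mathcal G_k$, the variable $\varphi_{k+1}(\mu)$ is uniform on an interval of length $2\theta c_k(1-X_k(\mu)^2)\tau_kr_k$. So the conditional probability of skipping level $k$ is at most

$$\pi_k=\min\Big\{1,\ \frac2{\theta b_kc_k(1-X_k(\mu)^2)\tau_k}\Big\}.$$

By (4.1), (4.5) and (b), $\sum_{l<k}\pi_l=o(k)$ almost surely.

For small $\epsilon$, let $k=k(\epsilon)$ be the largest integer with $r_k/k^2>C_A\epsilon$. By (4.1),

$$k(\epsilon)\sim2\log(1/\epsilon)/\log\log(1/\epsilon).$$

By (a) and (4.4), a successful run must enter $J_k$. Its first entries into $J_l$ and $J_{l+1}$ occur at different queries unless level $l$ is skipped. If $Z$ is the number of skipped levels below $k$, it follows that $N(\epsilon)+1\ge k-Z$.

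Azuma's inequality gives

$$\Pr\Big\{Z>\sum_{l<k}\pi_l+k^{2/3}\Big\}\le\exp\big(-\tfrac12k^{1/3}\big).$$

These probabilities are summable over $\epsilon=2^{-p}$. Hence $Z=o(k)$ almost surely along this sequence.

The asserted bound thus holds almost surely for almost every $\mu$. By Fubini's theorem, one realization of $g$ works for almost every $\mu$. □

## 5. The elliptic example

Consider (1.3) with $p$ and $q$ between two positive constants. Let $\psi$ be bounded, measurable, and Lipschitz in $u$ uniformly in $(x,y)$. Put $h=1/(m+1)$ and $n=m^2$. Let $A$ be the usual symmetric five-point matrix, including the factor $h^{-2}$. Let $-g_i(t)$ be the mean of $\psi(\cdot,\cdot,t)$ over the square of side $h$ centred at the $i$th node.

**Corollary 9.** *For these systems, $L$ and $\bar\omega$ can be chosen independently of $h$. Hence $K$, $M$ and $j_0$ in Theorem 5, and the term $o(1)$ on $G$ in Corollary 6, are independent of $h$. The set $G$ may depend on $h$.*

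**Proof.** Condition (A2) is clear. Put $(x,y)=n^{-1}\sum_ix_iy_i$. We use the discrete Sobolev inequality $\|w\|_6^2\le C(Aw,w)$, in which $C$ is independent of $h$.

The bound for $\|A^{-1}\|_*$ follows by Stampacchia's truncation argument. Let $Ax=y\ne0$ and $t\ge0$. Put $w=(x-te)^+$, and let $\chi(t)$ be the fraction of indices with $x_i>t$. Then

$$\|w\|_6^2\le C(Aw,w)\le C(y,w)\le C\|y\|\,\|w\|_6\,\chi(t)^{1/3}.$$

Thus $(t'-t)\chi(t')^{1/6}\le C\|y\|\chi(t)^{1/3}$ for $t'>t$. With $t_l=4C\|y\|(1-2^{-l})$, induction gives $\chi(t_l)^{1/6}\le2^{-l}$. Applying this to $\pm x$, we obtain $\|A^{-1}\|_*\le4C$.

Next let $z_i$ be the distance from the $i$th node to $\partial\Omega$, and let $a_{il}$ be the entries of $A$. Since $Av=e$,

$$(Az,z)-\frac1n\sum_i\frac{z_i^2}{v_i}=\frac1n\sum_{i<l}|a_{il}|\,v_iv_l\Big(\frac{z_i}{v_i}-\frac{z_l}{v_l}\Big)^2\ge0.$$

Both $(Az,z)$ and the mean of $\log(1/z_i)$ are bounded independently of $h$. As $\log^+(1/v_i)\le z_i^2/v_i+2\log(1/z_i)$, this completes the proof of (A1).

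Finally, define $\sigma(x,y,t,r)$ for the function $\psi(x,y,\cdot)$ as in Section 3. For almost every $t$, $\sigma_i(t,r)$ is at most the mean of $\sigma(\cdot,\cdot,t,r)$ over the $i$th square. By Jensen's inequality and $nh^2\ge\frac14$,

$$\omega(r)\le4\int_\Omega\int_{-2L^2}^{2L^2}\sigma(x,y,t,r)^2\,dt\,dx\,dy.$$

The right side is independent of $h$ and tends to zero by dominated convergence. □

**Remark 10.** Let $\lambda_1$ be the least eigenvalue of $A$. If the difference quotients of $\psi$ in $u$ are at most $\alpha$, where $0\le\alpha<\lambda_1$, then

$$\|(A-\alpha I)^{-1}\|_*\le\frac{\lambda_1}{\lambda_1-\alpha}\|A^{-1}\|_*.$$

Let $p_*,q_*$ be lower bounds for $p,q$. Since $\lambda_1\ge4(p_*+q_*)h^{-2}\sin^2\frac12\pi h$, condition (A3) holds uniformly for small $h$ when $\alpha<(p_*+q_*)\pi^2$. This is the threshold appearing in [4, Theorem 3]. In this case no monotone phase is needed and $\bar\omega$ plays no role, so nodal values of $\psi$ may replace the averages.

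**Remark 11.** The diagonal form of $g$ is essential to our proof. Nonlinear dependence on $u_x$ and $u_y$, which the model of [4] permits, is not covered. We also do not know whether some method attains (1.5) with a term $o(1)$ independent of $\bar\omega$ when (A3) fails. In that case the bound we have proved uniformly in $g$ is the linear rate of Theorem 1.

## References

[1] O. Axelsson and V.A. Barker, *Finite Element Solution of Boundary Value Problems* (Academic Press, New York, 1984).

[2] A. Berman and R.J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences* (SIAM, Philadelphia, PA, 1994).

[3] X. Chen, R. Gao, Y. Li, A. Rubinstein and M. Yannakakis, Tarski fixed points in quasi-FPT queries, arXiv:2610.07055 (2026).

[4] X. Chen and T. Yamamoto, PCG methods applied to a system of nonlinear equations, *J. Comput. Appl. Math.* **38** (1991) 61–75.

[5] J.E. Dennis and J.J. Moré, A characterization of superlinear convergence and its application to quasi-Newton methods, *Math. Comp.* **28** (1974) 549–560.

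[6] M. Hintermüller and M. Ulbrich, A mesh-independence result for semismooth Newton methods, *Math. Program.* **101** (2004) 151–184.

[7] C.-M. Ip and J. Kyparisis, Local convergence of quasi-Newton methods for B-differentiable equations, *Math. Program.* **56** (1992) 71–89.

[8] Q. Jin and A. Mokhtari, Non-asymptotic superlinear convergence of standard quasi-Newton methods, *Math. Program.* **200** (2023) 425–473.

[9] R.L. Jones, R. Kaufman, J.M. Rosenblatt and M. Wierdl, Oscillation in ergodic theory, *Ergodic Theory Dynam. Systems* **18** (1998) 889–935.

[10] C.T. Kelley and E.W. Sachs, A quasi-Newton method for elliptic boundary value problems, *SIAM J. Numer. Anal.* **24** (1987) 516–531.

[11] B. Kummer, Newton's method for non-differentiable functions, in: J. Guddat et al., Eds., *Advances in Mathematical Optimization* (Akademie-Verlag, Berlin, 1988) 114–125.

[12] D. Lépingle, La variation d'ordre $p$ des semi-martingales, *Z. Wahrsch. Verw. Gebiete* **36** (1976) 295–316.

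[13] E. Novak, K. Ritter and H. Woźniakowski, Average-case optimality of a hybrid secant-bisection method, *Math. Comp.* **64** (1995) 1517–1539.

[14] F.A. Potra, L. Qi and D. Sun, Secant methods for semismooth equations, *Numer. Math.* **80** (1998) 305–324.

[15] L. Qi and J. Sun, A nonsmooth version of Newton's method, *Math. Program.* **58** (1993) 353–367.

[16] A. Rodomanov and Yu. Nesterov, Rates of superlinear convergence for classical quasi-Newton methods, *Math. Program.* **194** (2022) 159–190.

[17] D.H. Sattinger, Monotone methods in nonlinear elliptic and parabolic boundary value problems, *Indiana Univ. Math. J.* **21** (1972) 979–1000.

[18] K. Sikorski and H. Woźniakowski, Complexity of fixed points, I, *J. Complexity* **3** (1987) 388–405.

[19] D.A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, *J. ACM* **51** (2004) 385–463.

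[20] M. Struwe, The existence of surfaces of constant mean curvature with free boundaries, *Acta Math.* **160** (1988) 19–64.
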